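# The Price of Pooling Unidentifiable Parameters: Sharp Bounds on Negative Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that estimate normal means can gain from similarity without ever losing on average, by Stein's phenomenon. We ask whether this survives when only the column space of each parameter is identifiable. Each of $m$ nodes holds $n$ observations from a $d$-index model in $\mathbb R^p$. Covariates and noise are standard Gaussian, the node-specific links are unknown, smooth and nondegenerate, and $p,d$ are fixed. We define the price of pooling as the least relative increase over the exact minimax risk that buys a small fixed fractional gain when the subspaces are within a small multiple of $n^{-1/2}$ of each other. Let $k=(m-1)d(p-d)$. For $k\ge3$ and large $n$, the price lies between $(c/n)^{k/2}$ and $(C/n)^{k/2}$, with constants independent of $m$. For $k\le2$ it stays bounded away from zero. The upper bound is attained in one round of communication, by correcting any orthogonally equivariant local estimator with risk $O(1/n)$. If each node must be protected separately and $d(p-d)\ge3$, the price has order $n^{-d(p-d)/2}$.

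**Keywords:** Distributed Algorithm, Grassmannian, Negative Transfer, Stein Phenomenon, Unidentifiable Parameter

## 1 Introduction

A basic problem in distributed learning is to borrow strength from other nodes without being misled by them. In sufficient dimension reduction, node $j$ observes $Y=g_j(\beta_j^{\mathsf T}x)+\varepsilon$. The link $g_j$ is unknown, so only the projection $P_j$ onto the columns of $\beta_j$ is identifiable. Li, Hu, Wei, Sun and Zhu (2026) couple the nodes through the trace similarity $\operatorname{tr}(P_jP_l)$. They report the two-phase squared-error rate $N^{-1}+H^2\wedge n^{-1}$, where $N=mn$ and $H$ bounds the distances between the $P_j$. This is also the rate for identifiable parameters, which suggests that unidentifiability costs nothing.

A rate, however, allows a procedure to be worse than local estimation by a constant factor. Three lines of work bear on whether such negative transfer can be avoided.

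1. For $m$ normal means in $\mathbb R^D$, positive-part shrinkage toward the grand mean has the two-phase rate. It also dominates separate estimation when $(m-1)D\ge3$ (James and Stein, 1961; Efron and Morris, 1973). Pooling is then free.

2. Adaptive multi-task methods match the local rate up to constant or logarithmic factors. See Duan and Wang (2023) for Euclidean parameters, and Liu and Weng (2026) and Ma, Gao, Ma and Duan (2026) for subspaces. These guarantees do not resolve the risk beyond its order.

3. McCormack and Hoff (2022) extend Stein's phenomenon to spaces of nonpositive curvature, and note that it is generally absent under positive curvature. On a compact homogeneous space there is a classical obstruction: the best equivariant estimator is Bayes for the uniform prior.

Discarding the basis of $\beta_j$ replaces a Euclidean space by the compact Grassmannian, so this obstruction applies. Some negative transfer is therefore necessary, and we ask how much. This is a restricted minimax question in the sense of Hodges and Lehmann (1952) and Bickel (1983). To our knowledge it has not been posed for subspaces.

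### 1.1 Our Contributions

We work with standard Gaussian covariates and noise, unknown smooth nondegenerate links, and fixed $p,d$. Put $D=d(p-d)$ and $k=(m-1)D$.

1. For $k\ge3$ and large $n$, we correct any equivariant local estimator with risk $O(1/n)$. The risk falls by a fixed fraction near homogeneity, and never rises by more than the fraction $(C/n)^{k/2}$. The corrected estimator also attains the two-phase rate in probability.

2. Relative to the exact minimax risk, this is optimal up to the value of $C$, even among procedures with access to all raw data. For $k\le2$, a fixed fractional gain has a price bounded away from zero.

3. If each node's own risk is protected, the same dichotomy holds with $D$ in place of $k$.

The lower bound for $k\ge3$ is a short volume argument. The main work is to show that volume is the only obstruction. This requires controlling the risk to order $n^{-1-k/2}$ without any higher-order expansion of the estimator being corrected.

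Section 2 constructs the procedure, Section 3 states the guarantees, and Section 4 concludes. Proofs are in the Appendix and use no result of Li et al. (2026).

## 2 Methodology

Let $\mathbb S$ be the symmetric $p\times p$ matrices with the Frobenius norm $\|\cdot\|$, and let $\operatorname{sym}(A)=(A+A^{\mathsf T})/2$. Linear operators on $\mathbb S$ carry the operator norm. Let $\mathcal M\subset\mathbb S$ be the rank-$d$ projections, with uniform probability measure $\nu$. The nearest point of $\mathcal M$ to $A$, written $\operatorname{proj}(A)$, projects onto $d$ leading eigenvectors of $A$. Set
$$\Pi_ZA=ZA+AZ-2ZAZ .$$
For $P\in\mathcal M$, $\Pi_P$ is the orthogonal projection onto the $D$-dimensional tangent space at $P$, and $\Pi_PP=0$. We write $\sigma=n^{-1/2}$. Positive constants $c,C$ may change from line to line and never depend on $m$, $n$, $H$ or the regression functions.

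### 2.1 The Price of Pooling

Node $j$ has regression function $\mu_j(x)=g_j(\beta_j^{\mathsf T}x)$ in a class $\mathcal F$, specified in Section 3, and target $P_j=\beta_j\beta_j^{\mathsf T}$. A procedure is any possibly randomized function of all the data with values in $\mathcal M^m$. Its loss and risk are
$$L(\widehat P)=\frac1m\sum_{j=1}^m\|\widehat P_j-P_j\|^2,\qquad R(\widehat P)=E\,L(\widehat P).$$
Let $\Theta(H)\subset\mathcal F^m$ be the set where $\|P_j-P_l\|\le H$ for all $j,l$. Let $R_n$ be the exact minimax risk over $\mathcal F$ for a single node. The *price of pooling* is
$$\Gamma(\gamma,H)=\inf\Big\{\sup_{\mathcal F^m}\frac{R(\widehat P)}{R_n}-1\ :\ \sup_{\Theta(H)}R(\widehat P)\le(1-\gamma)R_n\Big\},$$
with $\inf\emptyset=\infty$. Define $\Gamma^{\rm node}$ in the same way, with $\max_jE\|\widehat P_j-P_j\|^2$ in place of $R(\widehat P)$.

### 2.2 An Efficient Auxiliary Estimator

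Each node has a baseline estimator $Q_j$, which is to be corrected. It also computes an auxiliary pair $(X_j,W_j)$ as follows.

For $\mu\in\mathcal F$ with projection $P$, let $G=E(\nabla\mu\nabla\mu^{\mathsf T})$ and define
$$q_\mu(x,Y)=\{Y-\mu(x)\}\operatorname{sym}\{(I-P)x\nabla\mu(x)^{\mathsf T}\},$$
$$W_\mu A=\operatorname{sym}\{(\Pi_PA)G\}+A-\Pi_PA .$$
On the tangent space, these are the score and the information for $P$.

Split the node's sample into two halves. On each half, compute the pilot $\tilde\mu\in\mathcal F$ described in Appendix A.2, with projection $\tilde P$. Set
$$X=\operatorname{proj}\Big[\frac1n\sum_{i=1}^n\big\{\tilde P+W_{\tilde\mu}^{-1}q_{\tilde\mu}(x_i,Y_i)\big\}\Big],$$
where the $i$th term uses the pilot from the half not containing observation $i$. Let $W=W_{\tilde\mu}$ for the first pilot. This is a Newton step with sample splitting, in the style of Schick (1986). To make $(X,W)$ equivariant, rotate the covariates by an independent Haar matrix beforehand and rotate the output back.

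### 2.3 Multiscale Shrinkage along the Trace Similarity

For a scale $t>0$, a centre $B\in\mathcal M$ and $Z\in\mathbb S$, let $\rho=(t^2+\|Z-B\|^2)^{1/2}$ and
$$\psi_t=t^3\rho^{-D-3},\qquad \phi_t(Z,B)=(1+b\rho)\psi_t,\qquad v_t(Z,B)=\psi_t\,\Pi_Z(B-Z).$$
On $\mathcal M$, the field $v_t$ is a positive multiple of the gradient of $\operatorname{tr}(ZB)$. With $h=\ell\sigma$, put
$$\omega(t)=\exp\Big[2C_1\int_h^t\{u+(\sigma/u)^\alpha\}\frac{du}u\Big].$$
The constants $\alpha,b,C_1,\ell$ and the step size $\lambda$ are fixed in the proofs. The shrinkage rule is $\widehat P_j^{\rm sh}=\operatorname{proj}(Q_j+U_j)$, where
$$U_j=\lambda h^k\,W_j\int_h^1\!\!\int_{\mathcal M}\omega(t)^m\,v_t(X_j,B)\prod_{l\ne j}\phi_t(X_l,B)\,d\nu(B)\frac{dt}t .\tag{2.1}$$

The construction follows the link between shrinkage and Green's functions (Brown, 1971; Stein, 1981), and imitates the formula for a Green's function as a time integral of heat kernels. The first-order change in risk is bounded by the integral of a derivative in $t$. The endpoint $t=h$ gives a gain near homogeneity, and the endpoint $t=1$ gives a cost of order $h^k$ spread over all configurations.

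### 2.4 A One-Round Distributed Algorithm

For large $m$ we add a pooling step. Let $\bar X=m^{-1}\sum_jX_j$ and
$$T=n\sum_j\langle X_j-\bar X,\,W_j(X_j-\bar X)\rangle .$$
The pretest rule $\widehat P^{\rm pt}$ *accepts* if $T\le m(D+\delta)$, for a small constant $\delta$. It then gives every node $\operatorname{proj}(\bar X)$, the aggregate of Fan, Wang, Wang and Zhu (2019). Otherwise it returns $Q_j$.

For $m$ below a constant $m_0$, the final procedure $\widehat P$ is $\widehat P^{\rm sh}$. For $m\ge m_0$, it is $\widehat P^{\rm sh}$ with probability $1/m$ and $\widehat P^{\rm pt}$ otherwise. Each node sends $(X_j,W_j)$ once and receives one matrix.

## 3 Theoretical Guarantees

Fix $1\le d<p$, constants $K,K_0$ and an integer $s>d/2+2$. Let $m\ge2$.

- **(C1) The Data.** Node $j$ has $n$ observations $Y=\mu_j(x)+\varepsilon$ with $x\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$. All covariates and errors are independent.

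- **(C2) The Links.** $\mathcal F$ consists of the functions $g(\beta^{\mathsf T}x)$ with $\beta^{\mathsf T}\beta=I_d$, where the derivatives of $g$ of orders $0,\dots,s$ have operator norm at most $K$, and $E\{\nabla g(\beta^{\mathsf T}x)\nabla g(\beta^{\mathsf T}x)^{\mathsf T}\}\succeq K^{-1}I_d$. We assume that $\mathcal F$ is nonempty.

- **(C3) The Baseline.** Each $Q_j\in\mathcal M$ is a possibly randomized function of node $j$'s data, with $\sup_{\mathcal F}E\|Q_j-P_j\|^2\le K_0/n$. It is equivariant: replacing every $x_i$ by $Ox_i$, for $O$ orthogonal, changes its conditional law to that of $OQ_jO^{\mathsf T}$.

A random rotation makes any estimator equivariant without raising its maximum risk. Condition (C3) requires no limiting distribution, so it covers an exactly minimax estimator. All constants depend only on $p,d,s,K$ and, where (C3) is assumed, $K_0$.

### 3.1 Nonasymptotic Bound on Negative Transfer

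**Theorem 3.1.** *Assume (C1)–(C3). There are constants $c_0,\gamma_0,C,n_0$ such that, for all $n\ge n_0$ and all $m$ with $k\ge3$, the procedure of Section 2.4 has the following properties.*

*(a) $R(\widehat P)\le R(Q)+n^{-1}(C/n)^{k/2}$ at every point of $\mathcal F^m$.*

*(b) $R(\widehat P)\le R(Q)-\gamma_0/n$ on $\Theta(c_0n^{-1/2})$.*

*(c) For all $H\ge0$ and $u\ge1$, on $\Theta(H)$,*
$$\Pr\{L(\widehat P)>u(N^{-1}+H^2\wedge n^{-1})\}\le Cu^{-1/2}.$$
*If also $E\|Q_j-P_j\|^4\le K_0/n^2$ for all $j$, then $R(\widehat P)\le C(N^{-1}+H^2\wedge n^{-1})$ on $\Theta(H)$.*

The comparison with $Q$ is pointwise, for every choice of links and subspaces. The procedure does not use $H$, and no relation between $m$ and $n$ is needed.

### 3.2 Lower Bound and the Price of Pooling

**Theorem 3.2.** *Assume (C1)–(C2), and let $0<\gamma<1$.*

*(a) Let $0<H\le H_1\le\sqrt{2d}$. Suppose that a procedure has risk at most $(1-\gamma)R_n$ on $\Theta(H)$ and at most $R_n$ outside $\Theta(H_1)$. Then its maximum risk is at least $R_n\{1+\gamma(cH/H_1)^k\}$. In particular, $\Gamma(\gamma,H)\ge\gamma(cH)^k$.*

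*(b) If $k\le2$, then $\liminf_n\Gamma(\gamma,c'n^{-1/2})>0$ for every $c'>0$.*

**Corollary 3.1.** *Assume (C1)–(C2). There are constants $c_0,\gamma_1,c,C,n_0$ such that, for $k\ge3$, $n\ge n_0$ and $0<\gamma\le\gamma_1$,*
$$\gamma\,(c/n)^{k/2}\ \le\ \Gamma(\gamma,c_0n^{-1/2})\ \le\ \gamma\,(C/n)^{k/2}.$$

These results have two implications. First, the price is of the same order, up to a factor $C^k$, as the probability that $m$ uniformly random subspaces agree to within sampling error.

Second, a rule of optimal order must spread its harm over distant configurations. Suppose that a rule is harmless whenever two subspaces are more than $H_1$ apart, where $H_1\to0$. By Theorem 3.2(a), its price exceeds $\gamma n^{-k/2}$ by a factor of at least $(c/H_1)^k$.

### 3.3 Protecting Every Node

A node may object to a guarantee that holds only on average over the network. Individual protection changes the exponent.

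**Theorem 3.3.** *Assume (C1)–(C2).*

*(a) If $D\ge3$, (C3) holds and $n\ge n_0$, there is a one-round procedure such that, for every $j$, the difference*
$$E\|\widehat P_j-P_j\|^2-E\|Q_j-P_j\|^2$$
*is at most $Cn^{-1-D/2}$ on $\mathcal F^m$ and at most $-c/n$ on $\Theta(n^{-1/2})$.*

*(b) If $D\ge3$, $n\ge n_0$ and $0<\gamma\le\gamma_1$, then*
$$c\gamma n^{-D/2}\le\Gamma^{\rm node}(\gamma,n^{-1/2})\le C\gamma n^{-D/2}.$$

*(c) If $D\le2$, then $\liminf_n\Gamma^{\rm node}(\gamma,n^{-1/2})>0$ for every $\gamma\in(0,1)$.*

For example, with $p=10$, $d=2$ and $m=5$, the price has order $n^{-32}$ for the network and $n^{-8}$ for an individual node.

## 4 Conclusion

In the Gaussian multi-index model, unidentifiability removes the exact Stein phenomenon. Above Stein's threshold $k\ge3$, an approximate version survives, and the exponent of its error is half the codimension of the homogeneous configurations.

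The procedure is a theoretical construction: its tuning depends on the class constants, and we do not address computation. The sharp constant in Corollary 3.1 remains open, as do extensions to unknown covariate laws and growing $p$.

## Appendix A: Proofs

### A.1 Preliminaries

For $P,P'\in\mathcal M$ and $A\in\mathbb S$,
$$\|\operatorname{proj}(A)-P\|\le2\|A-P\|,\qquad \|(I-\Pi_P)(P'-P)\|\le\|P'-P\|^2,\tag{A.1}$$
$$\|\operatorname{proj}(P+A)-P-\Pi_PA\|\le C\|A\|^2.\tag{A.2}$$
The first bound is the triangle inequality. For the second, the diagonal blocks of $P'-P$ relative to $P$ equal those of $(P'-P)^2$ up to sign. Bound (A.2) is Taylor's theorem for $\|A\|\le1/4$ and is trivial otherwise.

Since $\|P'-P\|^2=2d-2\langle P',P\rangle$, (A.2) gives, for $Q\in\mathcal M$ and $a=-\Pi_QP=\Pi_Q(Q-P)$,
$$\|\operatorname{proj}(Q+U)-P\|^2-\|Q-P\|^2\le2\langle a,U\rangle+C\|U\|^2.\tag{A.3}$$
A ball of radius $r\le\sqrt{2d}$ in $\mathcal M$ has $\nu$-measure between $cr^D$ and $Cr^D$.

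We use the following minimax theorem (Le Cam, 1986, Chapter 2). Consider a dominated experiment with a compact metric action space and a bounded loss that is continuous in the action. The minimax risk over randomized rules is attained, and it equals the supremum of the Bayes risks of finitely supported priors.

Unless stated otherwise, $n$ exceeds a constant.

### A.2 Local Estimates

We drop the node index and write $e=X-P$ and $V=\sum_iq_\mu(x_i,Y_i)$.

For a tangent vector $A$, put $\Omega=AP-PA$. The path $\mu(e^{-t\Omega}x)$ stays in $\mathcal F$ and has projection $P_t=e^{t\Omega}Pe^{-t\Omega}$, with $\dot P_0=A$. Its score at $t=0$ is $\langle V,A\rangle$. Since $(I-P)x$ is independent of $Px$,
$$E\langle V,A\rangle^2=n\langle A,W_\mu A\rangle.$$
The operator $W_\mu$ is self-adjoint and preserves the tangent space. By (C2), its spectrum lies in $[\Lambda^{-1},\Lambda]$ for a constant $\Lambda\ge1$. Set
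$$\alpha=\min\Big\{\frac14,\ \frac{4s-4}{2s+d}-1\Big\}>0 .$$

**Lemma A.1.** *Uniformly over $\mathcal F$,*
$$E\exp(cn\|e\|^2)\le2,\qquad E\|e-n^{-1}W_\mu^{-1}V\|^2\le C\sigma^{2+2\alpha},\qquad E\|W-W_\mu\|^4\le C\sigma^2 .$$

*Proof.* The three bounds are rotation invariant, so we may ignore the random rotation.

*The pilot.* On $\mathcal F$, Hellinger distance is equivalent to the Gaussian $L^2$ distance $\|\cdot\|_2$. The entropy of $\mathcal F$ at radius $u$ is at most $Cu^{-d/s}$. This follows from van der Vaart and Wellner (1996, Corollary 2.7.4) for $g$, together with a net for $\beta$. Under this entropy bound, the estimator of Birgé (1983) takes values in $\mathcal F$, and its error $\xi_0=\|\tilde\mu-\mu\|_2$ satisfies
$$\Pr(\xi_0>u)\le Ce^{-cnu^2}\quad\text{for } u\ge Cn^{-s/(2s+d)} .$$

Let $\xi=\|\nabla\tilde\mu-\nabla\mu\|_2$, and let $f_r$ be the norm of the degree-$r$ Hermite component of $\tilde\mu-\mu$. By (C2), $\sum r^sf_r^2\le C$. Hölder's inequality gives $\xi^2=\sum rf_r^2\le C\xi_0^{2-2/s}$. Since $\xi$ is bounded and $2s>d+4$, it follows that
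$$\Pr(\xi^2>u)\le Ce^{-cnu^2}\ \ (u>0),\qquad E\xi^4\le Cn^{-1-\alpha},\qquad E(\xi_0+\xi)\le Cn^{-1/4}.\tag{A.4}$$
Also
$$\|\tilde P-P\|^2/(2K)\le E|(I-\tilde P)\nabla\mu|^2\le\xi^2 .$$
Hence $\|W_{\tilde\mu}-W_\mu\|\le C\xi$, which proves the third bound.

*The Newton step.* Condition on the pilot, and let $\tilde G=E(\nabla\tilde\mu\nabla\tilde\mu^{\mathsf T})$. Both $\tilde\mu$ and $\nabla\tilde\mu$ depend only on $\tilde Px$. Gaussian integration by parts therefore gives
$$Eq_{\tilde\mu}=\operatorname{sym}\{(I-\tilde P)E(\nabla\mu\nabla\tilde\mu^{\mathsf T})\}=\operatorname{sym}\{(I-\tilde P)P\tilde G\}+O(\xi^2)=W_{\tilde\mu}\Pi_{\tilde P}P+O(\xi^2).$$
The middle step uses $\nabla\mu=P\nabla\mu$ and $\|(I-\tilde P)P\|\le C\xi$. By (A.1),
$$\tilde P+W_{\tilde\mu}^{-1}Eq_{\tilde\mu}=P+O(\xi^2).$$
Thus the error $\tilde e$ before projection consists of terms $O(\xi^2)$ and two conditionally centred averages of sub-exponential variables. Bernstein's inequality and (A.4) give
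$$\Pr(\|\tilde e\|>u)\le Ce^{-cn\min(u^2,u)},\qquad E\|\tilde e\|^4\le C\sigma^4.$$
The first bound follows because $\|e\|\le\min(2\|\tilde e\|,\sqrt{2d})$.

Finally, $E(|x|^2f^2)\le C\|f\|_2$ for uniformly bounded $f$. So, conditionally on the pilot,
$$E\|W_{\tilde\mu}^{-1}q_{\tilde\mu}-W_\mu^{-1}q_\mu\|^2\le C(\xi_0+\xi).$$
By (A.4), $E\|\tilde e-n^{-1}W_\mu^{-1}V\|^2\le Cn^{-1-\alpha}$. As $W_\mu^{-1}V$ is tangent, (A.2) gives the second bound. ∎

The next lemma substitutes for Stein's identity. It holds for every baseline because an equivariant estimator has a known covariance with the score, as in the Cramér–Rao argument.

**Lemma A.2.** *Let $Q$ satisfy (C3), and put $a=-\Pi_QP$.*

*(i) $\Pi_PEe=0$ and $\Pi_PE(Wa)=0$.*

*(ii) For every linear operator $\mathcal A$ on $\mathbb S$,*
$$|nE\langle Wa,\mathcal Ae\rangle-\operatorname{tr}(\Pi_P\mathcal A)|\le C\sigma^\alpha\|\mathcal A\| .$$

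*(iii) $\Pr(\|Q-P\|\ge c\sigma)\ge c$.*

*Proof.* (i) Reflecting the covariates by $2P-I$ preserves the law of the data. By equivariance, $Ee$ and $E(Wa)$ commute with $2P-I$, so their tangent parts vanish.

(ii) Along the path above, equivariance gives
$$E_t(\Pi_QP_t)=e^{t\Omega}E(\Pi_QP)e^{-t\Omega}.$$
The statistic is bounded, so we may differentiate at $t=0$. Using $\|a\|\le\|Q-P\|$, we obtain
$$E\{\langle V,A\rangle a\}=E\,\Pi_QA+\Omega(Ea)-(Ea)\Omega=A+O(\sigma\|A\|).$$
By Lemma A.1 and Hölder's inequality, replacing $W$ by $W_\mu$ and $e$ by $n^{-1}W_\mu^{-1}V$ changes $nE\langle Wa,\mathcal Ae\rangle$ by $O(\sigma^\alpha\|\mathcal A\|)$. Expand $V$ in an orthonormal basis $A_1,\dots,A_D$ of tangent eigenvectors of $W_\mu$. Then
$$E\langle W_\mu a,\mathcal AW_\mu^{-1}V\rangle=\sum_i\langle W_\mu A_i,\mathcal AW_\mu^{-1}A_i\rangle+O(\sigma\|\mathcal A\|),$$
and the sum equals $\operatorname{tr}(\Pi_P\mathcal A)$.

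(iii) Taking $\mathcal A=I$ gives $nE(\|Q-P\|\|e\|)\ge c$. By Hölder's inequality, this expectation is at most $Cu+C\Pr(\|Q-P\|\ge u\sigma)^{1/4}$ for every $u>0$. Choose $u$ small. ∎

Lemma A.1 gives $R_n\le C/n$. Lemma A.2(iii), applied to an equivariant minimax estimator, gives $R_n\ge c/n$.

**Lemma A.3.** *Let $\Phi_t(B)=E\phi_t(X,B)$. There are constants $b,C_1$ such that, for $\sigma\le t\le1$ and $B\in\mathcal M$,*
$$nE\langle Wa,v_t(X,B)\rangle\le t\partial_t\Phi_t(B)+C_1\{t+(\sigma/t)^\alpha\}\Phi_t(B).$$

*Proof.* On the convex hull of $\mathcal M$, the $i$th derivative of $v_t$ in $Z$ is $O(\psi_t\rho^{1-i})$ for $i\le2$. Along the segment from $P$ to $X$, $\rho$ changes by a factor of at most $1+\|e\|/t$. Hence $\psi_t$ and $\phi_t$ change by a factor of at most $(1+\|e\|/\sigma)^{D+4}$, which has bounded moments of every order.

Below, $\rho,\psi_t,\phi_t$ are evaluated at $Z=P$. Expand $v_t(X,B)$ around $P$. The constant term is tangent at $P$, so it contributes nothing by Lemma A.2(i). The second-order remainder contributes $O(\psi_t\sigma/t)$. By Lemma A.2(ii), the linear term contributes $\operatorname{tr}(\Pi_P\partial_Zv_t)+O(\sigma^\alpha\psi_t)$. Direct differentiation gives
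$$\operatorname{tr}(\Pi_P\partial_Zv_t)=\psi_t\Big\{(D+3)\frac{\|\Pi_P(B-P)\|^2}{\rho^2}-D+O(\rho)\Big\},$$
$$t\partial_t\psi_t=\psi_t\Big\{(D+3)\frac{\|B-P\|^2}{\rho^2}-D\Big\}.$$
Therefore, with $C'$ independent of $b$,
$$nE\langle Wa,v_t(X,B)\rangle\le t\partial_t\psi_t+C'\{\rho+(\sigma/t)^\alpha\}\psi_t .$$
Next,
$$t\partial_t(\rho\psi_t)=\{3\rho-(D+2)t^2/\rho\}\psi_t\ge\{3\rho-(D+2)t\}\psi_t .$$
With $b=C'/3$, the preceding bound is thus at most $t\partial_t\phi_t+C\{t+(\sigma/t)^\alpha\}\phi_t$.

The $Z$-gradient of $t\partial_t\phi_t$ is $O(\phi_t/t)$. The segment bound then gives
$$|t\partial_t\Phi_t-t\partial_t\phi_t|\le C(\sigma/t)\phi_t,\qquad \Phi_t\ge c\phi_t .$$
The claim follows. ∎

### A.3 The Shrinkage Rule

Let $\bar P=m^{-1}\sum_jP_j$ and $S=n\sum_j\|P_j-\bar P\|^2$. On $\Theta(H)$ we have $S\le NH^2/2$.

**Proposition A.1.** *Let $k\ge3$ and $0<\theta<1$. There are choices of $\ell$ and $\lambda$ such that, for $n\ge n_\theta$,*
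$$R(\widehat P^{\rm sh})-R(Q)\le\sigma^2\big\{(C_\theta\sigma)^k-c_\theta m^{-1}e^{-\theta(m+S)}\big\}.$$
*The constants $n_\theta,c_\theta,C_\theta$ do not depend on $m$.*

*Proof.* Write $\kappa=\lambda h^k$, and let $\iint$ denote integration against $d\nu(B)\,dt/t$ over $\mathcal M\times[h,1]$. Define
$$\widehat F_t(B)=\omega(t)^m\prod_j\phi_t(X_j,B),\qquad F_t=E\widehat F_t,\qquad \widehat J=\iint(\sigma/t)^\alpha\widehat F_t .$$

*First-order term.* Apply Lemma A.3 at each node and use independence. By the product rule and the definition of $\omega$,
$$n\sum_jE\langle a_j,U_j\rangle\le\kappa\iint\big[t\partial_tF_t-mC_1\{t+(\sigma/t)^\alpha\}F_t\big].$$
Integrating in $t$ gives
$$n\sum_jE\langle a_j,U_j\rangle\le\kappa\Big\{\int F_1\,d\nu-\int F_h\,d\nu-mC_1E\widehat J\Big\}.\tag{A.5}$$

*Quadratic term.* Since $\|v_t(X_j,B)\|\le\|X_j-B\|\phi_t(X_j,B)$, the Cauchy–Schwarz inequality gives
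$$\|U_j\|^2\le C\kappa^2\widehat J\,M_j,\qquad M_j=\iint(t/\sigma)^\alpha\|X_j-B\|^2\widehat F_t .$$
We have $\phi_t\le(1+bt)t^{-D}$ and
$$\int\|X_j-B\|^2\phi_t\,d\nu\le Ct^3\int\rho^{-D-1}d\nu\le Ct^2 .$$
Choose $\ell\ge1$ with $2C_1\ell^{-\alpha}/\alpha\le\theta/4$, so that $\log\omega(t)\le2C_1t+\theta/4$. Then
$$M_j\le C\ell^\alpha h^{2-k}e^{\theta m/4}\int_h^1e^{Cmt}(t/h)^{\alpha+2-k}\frac{dt}t .$$
Because $k\ge m/2$ and $Ct-(\log t)/12$ is convex, for $h\le t\le1$ and $n\ge n_\theta$,
$$e^{Cmt}(h/t)^{k/6}\le\max\{e^{Ch},e^Ch^{1/12}\}^m\le e^{\theta m/4}.$$
The remaining power of $t/h$ is $\alpha+2-5k/6\le-1/4$; this is where $k\ge3$ is used. Hence $M_j\le C\ell^\alpha h^{2-k}e^{\theta m/2}$, and
$$\sum_jE\|U_j\|^2\le C\lambda\ell^{2+\alpha}e^{\theta m/2}\cdot\kappa\sigma^2m\,E\widehat J .$$
Take $\lambda=c'_\theta e^{-\theta m/2}$ with $c'_\theta\le1$ small. The last term of (A.5) then absorbs the quadratic term of (A.3), so
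$$R(\widehat P^{\rm sh})-R(Q)\le\frac{2\lambda\sigma^2}m\Big\{h^k\int F_1\,d\nu-h^k\int F_h\,d\nu\Big\}.\tag{A.6}$$

*Endpoints.* We have $F_1\le C^m\le C^{2k}$. At the other endpoint,
$$h^D\phi_h(Z,B)\ge\exp\{-(D+3)\|Z-B\|^2/(2h^2)\}.$$
Let $P_i$ be a projection closest to $\bar P$, so that $\sum_j\|P_j-P_i\|^2\le2S\sigma^2$. Restrict $B$ to the ball of radius $\sigma$ around $P_i$. Jensen's inequality gives
$$h^k\int F_h\,d\nu\ge c\ell^{-D}\exp\{-C(m+S)/\ell^2\},$$
with $C$ independent of $\ell$. Require also that $C/\ell^2\le\theta/2$, and substitute into (A.6). ∎

### A.4 The Pretest Rule

Let $L^{\rm pool}$ be the loss when every node uses $\operatorname{proj}(\bar X)$.

**Proposition A.2.** *There are constants $\delta,c_0,c_1$ such that the following hold.*

*(i) $R(\widehat P^{\rm pt})-R(Q)\le C\sigma^2e^{-c_1(m+S)}$ on $\mathcal F^m$.*

*(ii) On $\Theta(c_0\sigma)$, the test rejects with probability at most $Ce^{-c_1m}$, and*
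$$R(\widehat P^{\rm pt})-R(Q)\le\sigma^2(Ce^{-c_1m}-c).$$

*(iii) $EL^{\rm pool}\le C(H^2+N^{-1})$ on $\Theta(H)$.*

*Proof.* Put $y_j=\sqrt n\,e_j$, $z_j=W_jy_j$ and $\Delta_j=\sqrt n(P_j-\bar P)$. By Lemma A.1, $y_j$ and $z_j$ are uniformly sub-Gaussian with means $O(\sigma^\alpha)$, and $E\langle y_j,z_j\rangle=D+O(\sigma^\alpha)$. Expanding the statistic,
$$T=\sum\langle y_j,z_j\rangle+2\sum\langle\Delta_j,z_j\rangle-2m\langle\bar y,\bar z\rangle+\sum\langle\Delta_j-\bar y,W_j(\Delta_j-\bar y)\rangle .$$
Here $\sum\|\Delta_j-\bar y\|^2=S+m\|\bar y\|^2$.

Let $\delta\le1$ and $u=\delta(m+S)/(20\Lambda)$. Let $\mathcal E$ be the event that each of
$$\Big|\sum\langle y_j,z_j\rangle-mD\Big|,\qquad \Big|\sum\langle\Delta_j,z_j\rangle\Big|,\qquad m\|\bar y\|^2,\qquad m\|\bar z\|^2$$
is at most $u$. For large $n$, the Bernstein and Hoeffding inequalities give $\Pr(\mathcal E^c)\le Ce^{-c\delta^2(m+S)}$. On $\mathcal E$,
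$$S/\Lambda-5u\le T-mD\le\Lambda S+6\Lambda u .$$
So on $\mathcal E$, acceptance implies $S\le2\Lambda\delta m$, while $S\le\delta m/(4\Lambda)$ implies acceptance. The latter condition holds on $\Theta(c_0\sigma)$ with $c_0^2=\delta/(2\Lambda)$.

By (A.1),
$$L^{\rm pool}\le4\sigma^2(S/m+\|\bar y\|^2).$$
Thus $E(L^{\rm pool})^2\le C\sigma^4(1+S)^2$, and $L^{\rm pool}\le C\delta\sigma^2$ whenever $\mathcal E$ holds and the test accepts.

By Lemma A.2(iii) and Hoeffding's inequality, there is a constant $c_2$, independent of $\delta$, such that $\mathcal B=\{L(Q)\ge2c_2\sigma^2\}$ has probability at least $1-e^{-cm}$. Fix $\delta$ with $C\delta\le c_2$. Then
$$L(\widehat P^{\rm pt})-L(Q)\le L^{\rm pool}\big[1_{\mathcal E^c}+1_{\mathcal B^c}1\{S\le2\Lambda\delta m\}\big]-c_2\sigma^2\,1\{\text{accept},\mathcal E,\mathcal B\}.$$
Taking expectations and applying the Cauchy–Schwarz inequality proves (i) and (ii).

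For (iii), we use reflection symmetry as in Fan et al. (2019). By Lemma A.2(i) and (A.1), $\|Ee_j\|\le C/n$ and
$$\|\Pi_{P_1}Ee_j\|=\|(\Pi_{P_1}-\Pi_{P_j})Ee_j\|\le CH/n .$$
Let $A_0=(I-\Pi_{P_1})E\bar e$. The matrix $P_1+A_0$ has leading projection $P_1$ and eigengap at least $1/2$. The Davis–Kahan theorem, in the form of Yu, Wang and Samworth (2015), gives
$$\|\operatorname{proj}(\bar X)-P_1\|\le C\|\bar X-P_1-A_0\|\le C(H+\|\bar e-E\bar e\|).$$
Since $E\|\bar e-E\bar e\|^2\le C/N$, part (iii) follows. ∎

### A.5 Proof of Theorem 3.1

Apply Proposition A.1 with $\theta=\min(c_1,1)/2$. For $m\ge m_0$, combining it with Proposition A.2(i) gives
$$R(\widehat P)-R(Q)\le\sigma^2\big\{(C\sigma)^k+Ce^{-2\theta(m+S)}-cm^{-2}e^{-\theta(m+S)}\big\}.$$
If $m_0$ is a large enough constant, the last two terms have a negative sum for every $S$. This proves (a) for $m\ge m_0$. Enlarging $m_0$, Proposition A.2(ii) gives (b), because $(C\sigma)^k\le(C\sigma)^3$ for large $n$.

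For $m<m_0$, both claims follow from Proposition A.1, since $S$ is bounded on $\Theta(c_0\sigma)$.

For (c), part (a) gives $R(\widehat P)\le C/n$. Together with Markov's inequality, this settles the cases $m<m_0$ and $H>c_0\sigma$. In the remaining case, $L(\widehat P)=L^{\rm pool}$ outside an event of probability at most $C/m$. By Proposition A.2(iii) and Markov's inequality, the probability in (c) is at most
$$C\min\{u^{-1}+m^{-1},\ m/u\}\le Cu^{-1/2}.$$
Under the fourth-moment condition,
$$R(\widehat P)\le m^{-1}R(\widehat P^{\rm sh})+EL^{\rm pool}+\{EL(Q)^2\Pr(\text{reject})\}^{1/2}\le C(N^{-1}+H^2).\qquad∎$$

### A.6 Proofs of Theorem 3.2 and Corollary 3.1

*Part (a).* This part holds for every $n$. Let $\pi$ be a finitely supported prior on $\mathcal F$, with single-node Bayes risk $r(\pi)$. Let $\bar\pi$ be its average over all rotations. The Bayes risk is concave and rotation invariant, so $r(\bar\pi)\ge r(\pi)$.

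Under $\bar\pi^{\otimes m}$, the other nodes' data are independent of node $j$'s parameter and data. Every procedure therefore has average risk at least $r(\pi)$. Moreover, the $P_j$ are independent and uniform. Conditioning on $P_1$ shows that the probability $w(H)$ of $\Theta(H)$ lies between $(cH)^k$ and $(CH)^k$, and it does not depend on $\pi$.

Write the maximum risk as $(1+\Gamma')R_n$. The minimax theorem gives $\Gamma'\ge0$, and
$$r(\pi)\le R_n\{1-\gamma w(H)+\Gamma'w(H_1)\}.$$
Taking the supremum over $\pi$ yields $\Gamma'\ge\gamma w(H)/w(H_1)$. For the last assertion, note that $\Theta(\sqrt{2d})=\mathcal F^m$.

*Part (b).* This is a quantitative form of Blyth's (1951) argument. Let $v^*=\sup_{\mathcal F}\operatorname{tr}(\Pi_PW_\mu^{-1})$. Lemma A.1 gives $\limsup nR_n\le v^*$.

Fix $\mu\in\mathcal F$ with projection $P$. By the inverse function theorem, the rotations in Appendix A.2 give a smooth submodel parametrized by tangent vectors $z_j$, with
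$$\Pi_P(P_j-P)=\sigma z_j.$$
On compact sets, the information for $z_j$ converges uniformly to $W_\mu$. Also
$$n\|\widehat P_j-P_j\|^2\ge\|\sqrt n\,\Pi_P(\widehat P_j-P)-z_j\|^2 .$$

Give $z=(z_1,\dots,z_m)$ a prior density $\varphi^2$, with $\varphi$ smooth and compactly supported. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error matrix below by $(\bar I+J)^{-1}$. Here $\bar I$ is the prior average of the information and $J=4\int\nabla\varphi\nabla\varphi^{\mathsf T}$. Since $(\bar I+J)^{-1}\succeq\bar I^{-1}-\bar I^{-1}J\bar I^{-1}$, every sequence of procedures satisfies
$$\liminf_n\,n\!\int R\,\varphi^2\ \ge\ \operatorname{tr}(\Pi_PW_\mu^{-1})-C\!\int|\nabla\varphi|^2 .$$

Let $\tau$ be the prior mass of the tube $\{\max_{j,l}\|z_j-z_l\|\le c'/2\}$. For large $n$, the part of the tube in the support of $\varphi$ lies in $\Theta(c'\sigma)$. Taking the supremum over $\mu$ gives
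$$\liminf_n\Gamma(\gamma,c'\sigma)\ge\gamma\tau-C\int|\nabla\varphi|^2 .$$
The tube is the product of the diagonal and a bounded subset of $\mathbb R^k$. For $k\le2$, there are smooth compactly supported functions on $\mathbb R^k$ that equal one on this subset and have arbitrarily small Dirichlet energy. Multiply one by a sufficiently wide bump along the diagonal and normalize. This makes $\int|\nabla\varphi|^2/\tau$ arbitrarily small, so the right side is positive for a suitable $\varphi$. ∎

*Corollary 3.1.* The lower bound is part (a). For the upper bound, apply Theorem 3.1 to an equivariant minimax estimator $Q$, so that $R(Q)\le R_n$, and recall that $R_n\asymp1/n$. This proves the bound for some $\gamma=\gamma_1$. For smaller $\gamma$, use $\widehat P$ with probability $\gamma/\gamma_1$ and $Q$ otherwise. ∎

### A.7 Proof of Theorem 3.3

For (a), let $B$ be the auxiliary estimate of any one other node, and take $h=\sigma$. Set $\widehat P_j=\operatorname{proj}(Q_j+U_j)$, where
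$$U_j=\lambda\sigma^DW_j\int_\sigma^1\omega(t)v_t(X_j,B)\frac{dt}t .$$
Condition on $B$, and put $\widehat J=\int_\sigma^1(\sigma/t)^\alpha\omega(t)\phi_t(X_j,B)\,dt/t$. Lemma A.3 gives
$$nE\langle a_j,U_j\rangle\le\lambda\sigma^D\{C-\Phi_\sigma(B)-C_1E\widehat J\}.$$
We have $\omega\le C$ and $\|X_j-B\|^2\phi_t\le Ct^{2-D}$. As $D\ge3$, the Cauchy–Schwarz inequality gives
$$\|U_j\|^2\le C\lambda^2\sigma^{2D}\widehat J\int_\sigma^1(t/\sigma)^\alpha t^{2-D}\frac{dt}t\le C\lambda^2\sigma^{D+2}\widehat J .$$
For a small constant $\lambda$, (A.3) therefore bounds the change in node $j$'s risk by
$$2\lambda\sigma^2\{C\sigma^D-\sigma^DE\phi_\sigma(X_j,B)\}.$$
The subtracted term is nonnegative. On $\Theta(\sigma)$ it is at least a positive constant, by Jensen's inequality. This proves (a). The upper bound in (b) follows as in Corollary 3.1.

For the lower bounds, fix $\mu_2=\dots=\mu_m$. Then $\widehat P_1$ is a randomized single-node estimator, with risk at most $(1-\gamma)R_n$ whenever $\|P_1-P_2\|\le\sigma$. This ball has $\nu$-measure at least $c\sigma^D$, so the averaging argument of Appendix A.6 gives the lower bound in (b). For $D\le2$, the van Trees argument with only $z_1\in\mathbb R^D$ varying, and a ball in place of the tube, gives (c). ∎
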